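\documentclass[11pt,authoryear,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\wbs}{\mathrm{WBS}}

\begin{document}
\begin{frontmatter}

\title{Online Batching with Overtaking and Linear Waiting Costs:\\ Tight Competitive Ratios for Every Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A provider that processes requests in batches pays a processing cost for each batch, plus the total time that the requests wait. For monotone subadditive processing costs, Bhimaraju, Etesami, and Varshney gave a $3$-competitive online algorithm, provided that the offline benchmark also processes requests in order of arrival. This restriction can raise the optimal cost by a polynomial factor. We remove it and determine the optimal competitive ratio up to absolute constant factors. For $n$ requests and the class of monotone subadditive costs with curvature $\Gamma\in[\frac12,1]$, the ratio is
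\[
\Theta\Big(\big(\log n/\log\log n\big)^{\gamma}\Big),\qquad \gamma=\log_2(1/\Gamma).
\]
The upper bound is attained by a deterministic algorithm that does not know $n$ and solves a sequence of static prize-collecting problems. For this waiting cost, it improves on the $O(\log n)$ bound for online set aggregation at every curvature. The lower bound holds for randomized algorithms with unlimited computation. Its cost function depends on $n$ and is not claimed to be submodular.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Requests that arrive over time are often cheaper to process together than apart. A provider that waits can form better batches, but its customers bear the delay. \citet{BEV} model this trade-off with a general processing cost $f$ and a waiting cost of one per request per unit of time. They measure the economies of scale by a curvature $\Gamma\in[\frac12,1]$: merging two batches leaves at least a fraction $\Gamma$ of their combined cost. They give an algorithm with competitive ratio $1+1/\Gamma$, and a lower bound of $1/\Gamma$.

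In their model no request may overtake an earlier one, so the batches are consecutive and only their boundaries are chosen. When requests differ, much of the saving comes from choosing \emph{which} requests go together. Two examples follow.

\subsection*{Pooling riders}
A rider bound for the airport may benefit from waiting for a second such rider. Local riders who arrive in the meantime can be pooled with each other and sent off. Under arrival order, either they wait too or the airport rider leaves alone.

\subsection*{Data streams with different overheads}
A computing service may receive frequent jobs with little overhead and occasional jobs that need an expensive initialization. It should run the first kind promptly and collect the second kind. Arrival order forbids this when the streams are interleaved.

\medskip
We ask how well an online algorithm can compete with the best schedule when overtaking is allowed. The answer is again governed by $\Gamma$, which now appears in the exponent.

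\subsection{Other related work}

A constant processing cost gives the TCP acknowledgement problem, whose optimal deterministic ratio is $2$ \citep{Dooly}. Constant ratios are also known for weighted concave costs \citep{Chen}, and a ratio linear in the depth is known for aggregation on trees \citep{Ahmadian}.

The closest general result is due to \citet{Carrasco}. For online set aggregation with $n$ requests, they give an $O(\log n)$-competitive algorithm and a matching lower bound, in a model where each request has its own waiting-cost function. \citet{AT} obtain logarithmic ratios for many network design problems with delay by calling offline prize-collecting algorithms, and we use the same kind of subroutine. For facility location with linear delay, \citet{Bienkowski} obtain a ratio of $O(\log n/\log\log n)$. Our upper bound gives that order for every monotone subadditive cost.

Our algorithm balances the spacing of geometric time scales against their number. This balance was used offline by \citet{NS}, who obtain an $O(\log T/\log\log T)$ approximation for inventory problems with $T$ periods and polynomial holding costs.

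Recursive lower bounds for set cover with delay were given by \citet{ACKT} and \citet{Touitou}. Our construction shares their idea of making the algorithm choose which slow requests to carry along with fast ones before it learns the right choice. Their models allow request-specific waiting costs, and set-cover costs have curvature $\frac12$. For $\Gamma>\frac12$ there is a further obstacle: a small random part of a batch costs much less than the whole batch, so a wrong choice tends to be cheap to repair. Our construction is designed to prevent such repairs from being combined.

Other variants behave differently. \citet{Ezra} study waiting costs whose future values are hidden. \citet{LuA} obtain constant ratios when a batch pays only for its longest wait. \citet{Mari} and \citet{LuB} obtain constant ratios under Poisson arrivals for tree and coverage costs, respectively.

\subsection{Contributions}

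Let $\gamma=\log_2(1/\Gamma)$, and let $\lambda(n)\ge1$ be the solution of $\lambda^\lambda=n$, so that $\lambda(n)=\Theta(\log n/\log\log n)$. Let $\rho^*(n,\Gamma)$ be the best competitive ratio on at most $n$ requests, for the worst monotone subadditive cost of curvature $\Gamma$. Our main result is that, for all $n\ge1$ and $\Gamma\in[\frac12,1]$,
\begin{equation}\label{eq:main}
\tfrac1{168}\,\lambda(n)^\gamma\ \le\ \rho^*(n,\Gamma)\ \le\ 72\,\lambda(n)^\gamma .
\end{equation}
Throughout, every request pays for waiting at the same constant rate. We have not optimized the constants.
\begin{itemize}
\item We show that arrival order can cost a factor $\Omega(n^{\gamma/3})$, even offline (Proposition~\ref{prop:fifo}).
\item We give a deterministic algorithm that attains the upper bound in \eqref{eq:main} (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}).
\item We show that a constant-factor approximation for its subroutine suffices for a ratio of $O(\log n/\log\log n)$ (Proposition~\ref{prop:approx}).
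\item We prove the lower bound in \eqref{eq:main} against randomized algorithms (Theorem~\ref{thm:lower}).
\item We determine, up to constants, the best factor on the benchmark's processing cost when a factor $R\in[\log_2n,n]$ is allowed on its waiting cost (Corollary~\ref{cor:trade}).
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:offline} compares the two offline benchmarks. Sec.~\ref{sec:online} presents the algorithm. Sec.~\ref{sec:lower} proves the lower bound, and Sec.~\ref{sec:end} lists open questions.

\section{Model}\label{sec:model}

We follow \citet{BEV} and call the requests \emph{samples}. Sample $i\in\{1,\dots,n\}$ arrives at time $a_i\ge0$ with a feature $v_i$ from a finite set $\mathcal F$. Samples are numbered in order of arrival. Processing a batch costs $f(X)\in[0,\infty)$, where $X$ is the multiset of its features. Unions of multisets add multiplicities. We also write $f(B)$ for a set $B$ of samples.

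\begin{assumption}\label{as:f}
For all finite multisets $X$ and $Y$, we have (i) $f(\emptyset)=0$; (ii) $f(X)\le f(Y)$ if $X\subseteq Y$; and (iii) $f(X\cup Y)\le f(X)+f(Y)$.
\end{assumption}

We exclude the zero function. The \emph{curvature} of $f$ is
\[
\Gamma=\inf_{f(X)+f(Y)>0}\frac{f(X\cup Y)}{f(X)+f(Y)}\in[\tfrac12,1].
\]
We put $\gamma=\log_2(1/\Gamma)$ and $\theta=1-\gamma$, with the convention $0^0=0$. For example, $f(X)=|X|^\theta$ has curvature $\Gamma$.

A schedule partitions the samples into batches and processes each batch after all its samples have arrived. No order is imposed. Several batches may be processed at the same time; merging them would not increase the cost. If sample $i$ is processed at time $d_i$, the schedule costs
\[
J=W+F,\qquad W=\sum_i(d_i-a_i),\qquad F=\sum_{\text{batches }B}f(B).
\]
We use totals, which give the same ratios as per-sample averages. The least possible cost is $J^\opt$. An online algorithm knows $f$ and learns of each sample when it arrives.

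\begin{definition}
An online algorithm is \emph{$\rho$-competitive on $n$ samples} if $\mathbb E[J^\alg]\le\rho J^\opt$ on every instance with at most $n$ samples. The expectation is over the algorithm's random choices. The quantity $\rho^*(n,\Gamma)$ is the supremum, over all $\mathcal F$ and all $f$ that satisfy Assumption~\ref{as:f} with curvature $\Gamma$, of the infimum of the achievable $\rho$.
\end{definition}

\section{The Offline Problem}\label{sec:offline}

A schedule is \emph{in order} if $a_i\le a_j$ implies $d_i\le d_j$. \citet{BEV} compute the best such schedule as a shortest path. Whenever $\Gamma<1$, it can be polynomially worse than the best schedule.

\begin{proposition}\label{prop:fifo}
For every $\Gamma$ and every integer $N\ge2$, there are a cost function of curvature $\Gamma$ on two features and an instance with at most $N^3$ samples on which every in-order schedule costs at least $\frac13N^\gamma J^\opt$.
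\end{proposition}

\begin{proof}
Let the features be $u$ and $v$. Let $f(X)=x^\theta$, where $x$ is the number of copies of $v$ in $X$. One sample with feature $v$ arrives at each time $i/N^2$, for $1\le i\le N$. Midway between any two consecutive ones, $N^2$ samples with feature $u$ arrive.

Processing each $u$ on arrival and all the $v$'s at time $1/N$ costs at most $N^\theta+\frac12\le\frac32N^\theta$. Now take an in-order schedule. If two consecutive $v$'s are processed at the same time, the $u$'s between them wait at least $\frac12$ in total. Otherwise the second $v$ starts a new batch, which costs at least $1$. The first batch containing a $v$ also costs at least $1$, so the total is at least $N/2$.
\end{proof}

\section{Competitive Online Algorithms}\label{sec:online}

Fix an integer $R\ge2$. For $j\in\mathbb Z$, the \emph{windows of level $j$} are the intervals $[qR^j,(q+1)R^j)$ with $q\in\mathbb Z$. Windows of different levels are nested or disjoint.

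When a window of level $j$ ends, our algorithm looks at the samples that arrived in it and are still waiting. A sample that it leaves behind is reconsidered within time $R^{j+1}$ of its arrival. The algorithm therefore assigns a penalty of $R^{j+1}$ to leaving a sample behind, and solves the resulting static problem. We call this algorithm \textsc{WaitByScale} (WBS).

\begin{algorithm}[h]
\caption{\textsc{WaitByScale} with base $R$}\label{alg:wbs}
\begin{algorithmic}[1]
\State Process each sample with $f(\{v_i\})=0$ alone on arrival
\For{each window that ends now, in increasing order of its level $j$}
\State $P\gets$ the samples that arrived in the window and are still waiting
\State Process a set $S\subseteq P$ that minimizes $f(S)+R^{j+1}|P\setminus S|$
\EndFor
\end{algorithmic}
\end{algorithm}

Samples of cost zero add nothing to the algorithm's cost, and deleting them cannot increase the cost of another schedule. We ignore them from now on. Let $f_{\min}$ be the least positive cost of a single sample. If $R^{j+1}$ times the number of arrivals so far is less than $f_{\min}$, the minimizer is empty. Thus all sufficiently low levels can be skipped, and the algorithm is well defined.

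\begin{theorem}\label{thm:upper}
Let $f$ satisfy Assumption~\ref{as:f} with curvature $\Gamma$. Consider any schedule with waiting cost $W$, processing cost $F$, and at most $b$ samples in each batch. Then, with $h=1+\lceil\log_Rb\rceil$,
\[
J^\wbs\le 2R\,W+(8h^\gamma+2)\,F .
\]
\end{theorem}

A larger base increases the first term and reduces the second. The following corollary gives two useful choices.

\begin{corollary}\label{cor:upper}
Let $f$ satisfy Assumption~\ref{as:f} with curvature $\Gamma$.
\begin{enumerate}
\item[(i)] With $R=2$, WBS needs no knowledge of $\Gamma$. If an optimal schedule has batches of size at most $b$, then $J^\wbs\le\big(8(1+\lceil\log_2b\rceil)^\gamma+2\big)J^\opt$.
\item[(ii)] Given $\Gamma$, one deterministic online algorithm is $72\lambda(n)^\gamma$-competitive on $n$ samples for all $n$ simultaneously.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate, and it gives part (ii) when $\gamma=0$. Suppose $\gamma>0$. Run copies $p=1,2,\dots$ of WBS, where copy $p$ has base $2^p$. Give sample $i$ to the first copy $p$ with $\lambda(i)^\gamma\le2^p$.

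If copy $p$ receives $n_p\ge1$ samples, then $\lambda(n_p)\le2^{p/\gamma}$, so $\log_2n_p\le(p/\gamma)2^{p/\gamma}$. Restrict an optimal schedule to these samples, which does not increase its cost. Apply Theorem~\ref{thm:upper} with $b=n_p$. We have
\[
h\le2+\frac{2^{p/\gamma}}{\gamma}\le\frac2\gamma\,2^{p/\gamma},
\qquad\text{so}\qquad
h^\gamma\le(2/\gamma)^\gamma\,2^p\le e^{2/e}\,2^p<2.1\cdot2^p .
\]
Hence copy $p$ costs at most $18\cdot2^pJ^\opt$. The last copy used satisfies $2^p\le2\lambda(n)^\gamma$. Summing the geometric series proves the claim.
\end{proof}

To prove the theorem, we first record two properties of the set $S$ chosen from a pool $P$ at level $j$:
\begin{align}
f(S)&\le f(U)+R^{j+1}|S\setminus U| &&\text{for all }U\subseteq S,\label{eq:served}\\
R^{j+1}|U|&\le f(U) &&\text{for all }U\subseteq P\setminus S.\label{eq:left}
\end{align}
The first follows by comparing $S$ with $U$. The second follows by comparing $S$ with $S\cup U$ and using subadditivity.

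By \eqref{eq:left}, sample $i$ cannot be left behind once $R^{j+1}>f(\{v_i\})$. So it is processed at some level $\ell_i$, having been left behind at every lower level. Consequently,
\begin{equation}\label{eq:level}
d_i^\wbs-a_i\le R^{\ell_i}\le f(\{v_i\}).
\end{equation}

Fix the comparison schedule of Theorem~\ref{thm:upper}, and let $w_i$ be the waiting time of sample $i$ in it. Let $B$ be one of its batches. Call $i\in B$ \emph{light} if $R^{\ell_i+1}\le f(B)/b$. Then
\begin{equation}\label{eq:light}
\sum_{i\text{ light}}R^{\ell_i+1}\le F .
\end{equation}
For $\delta\in\{0,1\}$, take the samples $i\in B$ that are not light and have $w_i<R^{\ell_i-\delta}$. Partition them into \emph{$\delta$-groups}: two samples belong to the same group if they have the same level $j$ and arrived in the same window of level $j-\delta$. The key step is the following bound.

\begin{lemma}\label{lem:groups}
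For each batch $B$ and each $\delta\in\{0,1\}$, the $\delta$-groups $G$ of $B$ satisfy $\sum_Gf(G)\le4h^\gamma f(B)$.
\end{lemma}

We prove the lemma in Sec.~\ref{sec:groups}, after deriving the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:level}, $W^\wbs\le\sum_iR^{\ell_i}$. Light samples contribute at most $F$ to this sum, by \eqref{eq:light}. Samples with $w_i\ge R^{\ell_i-1}$ contribute at most $RW$. Every other sample lies in a $1$-group. A $1$-group $G$ of level $j$ was left behind in a single decision at level $j-1$, so \eqref{eq:left} gives $R^j|G|\le f(G)$. By Lemma~\ref{lem:groups},
\begin{equation}\label{eq:W}
W^\wbs\le RW+(4h^\gamma+1)F .
\end{equation}

Next, let $S$ be a batch that WBS processes at level $j$. Let $U$ consist of its samples that are not light and have $w_i<R^j$. By \eqref{eq:served} and subadditivity,
\[
f(S)\le\sum_{i\in S\setminus U}R^{\ell_i+1}+\sum_Bf(U\cap B),
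\]
where $B$ ranges over the comparison batches. Sum this over $S$. In the first term, light samples contribute at most $F$, and the others contribute at most $RW$. In the second term, the nonempty sets $U\cap B$ are exactly the $0$-groups, each occurring once. Lemma~\ref{lem:groups} gives
\begin{equation}\label{eq:F}
F^\wbs\le RW+(4h^\gamma+1)F .
\end{equation}
Adding \eqref{eq:W} and \eqref{eq:F} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:groups}}\label{sec:groups}

If $i\in B$ is not light, then \eqref{eq:level} and monotonicity give $f(B)/(bR)<R^{\ell_i}\le f(B)$. At most $h$ integers $\ell_i$ satisfy this.

Suppose $B$ is processed at time $t$. The grouped samples of level $j$ arrived in $(t-R^{j-\delta},t]$, and this interval meets at most two windows of level $j-\delta$. So there are at most $2h$ groups.

Add empty groups until their number is a power of two, $2^r\le4h$. Merge them in pairs $r$ times. Each stage retains at least a fraction $\Gamma$ of the total cost, and the final set is contained in $B$. Hence $\sum_Gf(G)\le\Gamma^{-r}f(B)\le(4h)^\gamma f(B)\le4h^\gamma f(B)$.\hfill$\square$

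\subsection{Computing the batches}

The static problem in Alg.~\ref{alg:wbs} is a prize-collecting problem with uniform penalties. If $f$ is submodular, it can be solved in polynomial time from a value oracle \citep{GLS}. In general it is NP-hard, but an approximation still gives a sublogarithmic ratio.

A \emph{$\beta$-approximate routine} takes a pool $P$ and a penalty $\pi$. It returns $S\subseteq P$ and a way to process $S$ at some cost $\tilde f(S)\ge f(S)$, such that
\begin{equation}\label{eq:oracle}
\tilde f(S)+\pi|P\setminus S|\le\beta\min_{U\subseteq P}\big\{f(U)+\pi|P\setminus U|\big\}.
\end{equation}

\begin{proposition}\label{prop:approx}
With a $\beta$-approximate routine, WBS costs at most
\[
\beta\Big(2RW+\big(2\lceil\log_R(\beta n)\rceil+4\big)F\Big)
\]
for every comparison schedule with costs $W$ and $F$.
\end{proposition}

\begin{proof}
Call the left side of \eqref{eq:oracle} the score of a decision. As before, sufficiently low levels process nothing. A sample processed at level $j$ waits at most $R^j$, which was its penalty at level $j-1$. So the total cost is at most the sum of all scores.

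Taking $U=\emptyset$ shows that the levels with $R^{j+1}\le F/n$ have total score at most $2\beta F$. Every pool has $f(P)\le F$, so the first level with $R^{j+1}>\beta F$ leaves nothing behind. At most $1+\lceil\log_R(\beta n)\rceil$ levels remain to be counted.

At such a level $j$, take $U=\{i\in P:w_i<R^j\}$ in each window. Each comparison batch meets at most two of these sets. The scores at this level therefore sum to at most
\[
\beta\big(2F+R^{j+1}|\{i:w_i\ge R^j\}|\big).
\]
Summing over $j$ and using $\sum_{j:R^j\le w_i}R^{j+1}\le2Rw_i$ gives the result.
\end{proof}

For constant $\beta$, the copies used in Corollary~\ref{cor:upper}(ii), with $\gamma$ set to $1$, give a ratio of $O(\log n/\log\log n)$. The number of calls is polynomial in $n$ and in the logarithm of the ratio between the largest and smallest positive single-sample costs. Constant-factor routines exist for Steiner tree \citep{GW}, Steiner forest \citep{HJ}, and metric facility location \citep{Charikar}.

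\section{A Lower Bound for the Competitive Ratio}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\Gamma\in[\frac12,1)$, and let $k\ge2$ and $R\ge1$ be integers. Put $T=(2k)^k$. There are a cost function $f$ that satisfies Assumption~\ref{as:f} with curvature exactly $\Gamma$, and a distribution on instances with at most $(k^7R)^k$ samples, such that:
\begin{enumerate}
\item[(i)] every instance has a schedule with $F\le k^\theta T$ and $W\le T/(2R)$;
\item[(ii)] every randomized online algorithm has expected cost at least $kT/8$.
\end{enumerate}
Consequently, $\rho^*(n,\Gamma)\ge\lambda(n)^\gamma/168$ for all $n\ge1$ and all $\Gamma\in[\frac12,1]$.
\end{theorem}

The instances have $k$ time scales. The offline schedule uses $T$ batches, each shared by all the scales. At each scale, samples arrive in clusters, and one randomly marked cluster can share a batch only before the mark is revealed. An online algorithm must either process many clusters blindly or process the marked one separately afterwards.

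\subsection{The construction}

Put $m=\lceil k^\gamma\rceil$, so that $2\le m\le\min\{k,2k^\gamma\}$. Put $Q=k^3R$ and $L_j=(2kQ)^{j-k}$ for $0\le j\le k$.

\paragraph{Frames}
A \emph{frame of rank $j$} is a half-open time interval of length $L_j$. The only frame of rank $k$ is $[0,1)$. A frame of rank $j\ge1$ begins with $2k$ consecutive frames of rank $j-1$, called its \emph{children}. These occupy time $L_j/Q$, and the rest of the frame is a pause. Frames of rank $0$ are called \emph{slots}. There are $T$ slots.

The first $k$ children of a frame are \emph{rounds}, and the last $k$ form its \emph{late half}. Let $C$ be a round whose parent has rank $j$. We call $j$ the \emph{scale} of $C$. Let $\mathcal P_C$ be the set of slots in the late half of its parent, so that $|\mathcal P_C|=k(2k)^{j-1}$. Fix a $k$-to-one map $p\mapsto e_C(p)$ from $\mathcal P_C$ onto the slots in $C$.

\paragraph{Arrivals}
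Each round $C$ has an independent uniform \emph{mark} $z_C\in\{1,\dots,m\}$. Its \emph{history} $H_C$ lists the marks of all rounds that end no later than $C$ starts.

A feature is a tuple $(C,H,c,p)$. Here $C$ is a round, $H$ is a possible history of $C$, $c\in\{1,\dots,m\}$ is a \emph{cluster}, and $p\in\mathcal P_C$. At the start of a round $C$ of scale $j$, exactly $1/L_j$ samples with feature $(C,H_C,c,p)$ arrive, for every $c$ and $p$. Give each of these samples \emph{mass} $L_j$, so that the samples of one feature have total mass $1$. A sample is \emph{marked} if $c=z_C$.

There are $T/(2(2k)^{j-1})$ rounds of scale $j$. The marked samples of each scale therefore have mass $kT/2$. Over all scales,
\begin{equation}\label{eq:mass}
\text{marked mass}=k^2T/2,\qquad\text{total mass}=mk^2T/2 .
\end{equation}
The number of samples is
\[
\frac{mkT}2\sum_{j=1}^k(2kQ)^{k-j}\le k^2(2k)^k(2k^4R)^{k-1}\le(k^7R)^k .
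\]

\paragraph{The cost function}
A \emph{configuration} is a pair $(s,y)$, where $s$ is a slot and $y$ assigns a value $y_C\in\{1,\dots,m\}$ to every round. It \emph{accepts} a sample with feature $(C,H,c,p)$ if $H$ agrees with $y$ and one of the following holds.
\begin{itemize}
\item[(E)] $c=y_C$ and $s=e_C(p)$. The sample's \emph{load} is then its mass divided by $k$.
\item[(L)] $c\ne y_C$ and $s=p$. Its load is then its mass divided by $mk$.
\end{itemize}
A \emph{run} consists of a configuration and a multiset of samples that it accepts. Its cost is its total load raised to the power $\theta$. Let $f(X)$ be the least total cost of a partition of $X$ into runs. The slot $s$ is only a label, and any configuration may be used at any time. In particular, $f$ is one fixed function and does not depend on the marks.

Every feature is accepted by some configuration, so $f$ is finite. Deleting samples from runs proves monotonicity, and combining two partitions proves subadditivity.

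For the curvature, take an optimal partition of $X\cup Y$ and split each run into its $X$-part and its $Y$-part. Since $a^\theta+b^\theta\le2^\gamma(a+b)^\theta$ for $a,b\ge0$, we get $f(X)+f(Y)\le2^\gamma f(X\cup Y)$. On the other hand, $f(\{v,v\})\le2^\theta f(\{v\})$. So the curvature is exactly $2^{-\gamma}=\Gamma$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix the marks and a schedule. A sample of round $C$ is \emph{blind} if it is processed before $C$ ends. It is \emph{overdue} if it is processed at or after the end of the parent of $C$. Otherwise it is \emph{informed}. The following lemma limits what one run can achieve. We prove it in Sec.~\ref{sec:run}.

\begin{lemma}\label{lem:run}
Consider a run of cost $K$ whose samples are processed at a common time. Its blind samples have mass at most $2mkK$. Its marked informed samples have mass at most $2kK$.
\end{lemma}

\paragraph{The offline schedule}
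At the start of each slot $s$, process the samples accepted by $(s,z)$. A marked sample is processed at $e_C(p)$ and an unmarked one at $p$. In both cases it has already arrived.

Fix a scale $j$, and consider the frame of rank $j-1$ that contains $s$. If this frame is a round, scale $j$ contributes mass $k$ under rule (E), which is load $1$. Otherwise, scale $j$ contributes mass $k(m-1)$ under rule (L), which is load less than $1$. Each batch thus costs at most $k^\theta$, and $F\le k^\theta T$.

A sample of scale $j$ waits at most $L_j/Q$, which is its mass divided by $Q$. By \eqref{eq:mass}, $W\le mk^2T/(2Q)\le T/(2R)$. This proves (i).

\paragraph{An online algorithm}
By conditioning on its random choices, we may assume that the algorithm is deterministic. Partition each of its batches optimally into runs, so that the costs of the runs sum to $F^\alg$.

The arrivals before the end of a round $C$ do not depend on $z_C$. Hence the blind mass in each cluster of $C$ is independent of $z_C$. The expected marked blind mass is therefore $1/m$ times the expected blind mass. By Lemma~\ref{lem:run}, it is at most $2k\,\mathbb E[F^\alg]$.

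By the same lemma, the marked informed mass is at most $2kF^\alg$. An overdue sample of scale $j$ waits through a pause of length $L_j(1-1/Q)$, which is at least half its mass. So the overdue mass is at most $2W^\alg$. Combining these bounds with \eqref{eq:mass} gives
\[
k^2T/2\le4k\,\mathbb E[F^\alg]+2\,\mathbb E[W^\alg]\le4k\,\mathbb E[J^\alg].
\]
This proves (ii).

\paragraph{The ratio}
Take $R=1$. Every instance has $J^\opt\le\frac32k^\theta T$, so every algorithm has ratio at least $k^\gamma/12$ on some instance. If $\lambda(n)\ge14$, choose $k=\lfloor\lambda(n)/7\rfloor$. Then $k\ge2$, $k\ge\lambda(n)/14$, and $k^{7k}\le n$, so the ratio is at least $\lambda(n)^\gamma/168$. If $\lambda(n)<14$ or $\Gamma=1$, the same bound holds because every competitive ratio is at least $1$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:run}}\label{sec:run}

Let the run have configuration $(s,y)$ and be processed at time $t$. Any part of it with load $x$ gives the bound $K\ge x^\theta$.

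\paragraph{Blind samples under rule (E)}
Their rounds contain $s$, so there is at most one round of each scale. Each round contributes one cluster and at most $k$ values of $p$. The total mass $x$ is thus at most $k^2$, and
\[
K\ge(x/k)^\theta\ge(x/k)\,k^{-\gamma}\ge x/(mk).
\]

\paragraph{Blind samples under rule (L)}
We claim that these belong to a single round. Their rounds all contain the time $t$, so two distinct ones would be nested, say $C'\subsetneq C$. Then the parent of $C'$ lies within $C$, and so does the slot $s$. But rule (L) for $C$ puts $s$ in the late half of the parent of $C$, which is disjoint from $C$. This proves the claim.

The round contributes only the value $p=s$, so its mass $x$ is at most $m$. Hence $K\ge(x/(mk))^\theta\ge x/(mk)$. Together with the previous case, this bounds the blind mass by $2mkK$.

\paragraph{Marked informed samples}
We claim that these also belong to a single round. Suppose that distinct rounds $C$ and $C'$ contribute, with parents $\Phi$ and $\Phi'$. Both parents contain $s$. We may therefore name the rounds so that either $\Phi'\subsetneq\Phi$, or $\Phi'=\Phi$ and $C$ precedes $C'$.

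First suppose that the samples of $C$ use rule (E), so that $s$ lies in $C$. If $\Phi'=\Phi$, then $s$ lies neither in $C'$ nor in the late half of $\Phi$, and no sample of $C'$ is accepted. If $\Phi'\subsetneq\Phi$, then $\Phi'\subseteq C$. The samples of $C$ are informed, so $C$ has ended by time $t$, and hence so has $\Phi'$. The samples of $C'$ are then overdue. Both cases are contradictions.

Now suppose that the samples of $C$ use rule (L). They are marked, so $y_C\ne z_C$. The round $C'$ starts no earlier than $C$ ends. Indeed, either $C'$ is a later child of $\Phi$, or $\Phi'$ lies in the late half of $\Phi$ because it contains $s$. So $H_{C'}$ includes $z_C$ and disagrees with $y$, and no sample of $C'$ is accepted. This proves the claim.

Let $x$ be the marked informed mass of this single round. The position of $s$ determines which rule all these samples use. Under rule (E), $x\le k$, so $K\ge(x/k)^\theta\ge x/k$. Under rule (L), $x\le1$, so
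\begin{equation}\label{eq:repair}
K\ge\frac{x}{(mk)^\theta}\ge\frac{x}{2k^{(1+\gamma)(1-\gamma)}}\ge\frac{x}{2k}.
\end{equation}
In both cases $x\le2kK$.\hfill$\square$

\begin{remark}
The histories are what preserve the full exponent $\gamma$. Under rule (L), a marked cluster has a very small load. If one configuration could collect the marked clusters of all $k$ rounds of a frame, repairing all the mistakes would cost only $m^{-\theta}$ per late slot. A configuration that repairs one round under rule (L), however, contradicts the history of every later round. Each round must be repaired separately, which leads to \eqref{eq:repair}.
\end{remark}

The parameter $R$ shows that the trade-off in Theorem~\ref{thm:upper} is also tight over a wide range.

\begin{corollary}\label{cor:trade}
Let $R$ be an integer with $\max\{4,\log_2n\}\le R\le n$. Consider guarantees of the form $\mathbb E[J^\alg]\le RW+AF$ against every schedule on at most $n$ samples. For the worst cost function of curvature $\Gamma$, the best achievable $A$ is $\Theta\big((\log n/\log R)^\gamma\big)$, with absolute constants.
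\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with base $\lfloor R/2\rfloor$. For the lower bound, put $k=\lfloor\log n/(8\log R)\rfloor$. If $k<8$ or $\gamma=0$, it suffices to note that a single sample of positive cost forces $A\ge1$. Otherwise $k\le R$, so $(k^7R)^k\le R^{8k}\le n$. Theorem~\ref{thm:lower} gives $kT/8\le T/2+Ak^\theta T$, and hence $A\ge k^\gamma/16$.
\end{proof}

\section{Conclusions and Future Research Directions}\label{sec:end}

For monotone subadditive processing costs and a common linear waiting cost, we determined the optimal competitive ratio against unrestricted schedules up to absolute constants. It is unbounded for every $\Gamma<1$, and it is always $o(\log n)$. Randomization improves the worst-case ratio by at most a constant factor.

Three questions remain. First, the lower bound relies on a choice among configurations, so it does not settle the ratio for submodular costs. Second, its feature set is very large, and the exact dependence on $|\mathcal F|$ is not determined here. Third, our upper bound uses the common linear waiting cost, and the lower bound of \citet{Carrasco} shows that it cannot extend to arbitrary waiting costs at $\Gamma=\frac12$. It would be interesting to know whether such waiting costs change the dependence on $n$ when $\Gamma>\frac12$.

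\end{document}
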